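# Barycentric Federated Learning with Minimax-Optimal Gaussian Differential Privacy on Every Hadamard Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Private learning on a curved parameter space is usually analysed through a bound on the curvature, which leaves open what a given geometry really costs. We show that on every Hadamard manifold the cost is set by the *doubling profile* $H(r)$, the logarithm of the number of balls of radius $r/2$ needed to cover a ball of radius $r$. Consider $n$ clients with $m$ records each, and a transcript that is $\mu$-Gaussian differentially private at the record level. The minimax excess risk for $G$-Lipschitz geodesically convex losses on balls of radius $r$ is $\Theta\big(Gr\min\{1,\sqrt{H(r)}/(\mu m\sqrt n)\}\big)$. For strongly convex losses, including Fréchet means, the minimax error is determined by the equation $r^2=\sigma^2H(r)$, where $\sigma$ is the Euclidean noise scale. The constants are universal, no lower bound on the curvature is assumed, and the lower bounds cover all interactive protocols. The same equation gives the optimal error of a Gaussian mechanism defined on the whole manifold. This last result extends to geodesic spaces of bounded average distortion, among them spheres and Grassmannians. For $p\times p$ positive definite matrices under the affine-invariant metric, $H(r)\asymp p^2+p^{3/2}r$, the optimal error is of order $\sigma p+\sigma^2p^{3/2}$, and it is attained in polynomial time.

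## 1 Introduction

### 1.1 Setting and motivation

In private federated learning, $n$ clients with $m$ records each minimise an average loss with the help of a server that reads every message. In Euclidean space, the cost of hiding each record from this server grows as the square root of the dimension (Bassily et al., 2014; Lowy and Razaviyayn, 2023). So does the error of the Gaussian mechanism.

Pautrel et al. (2026) carry this picture to compact submanifolds. Their privacy guarantee is the same on every manifold, and their leading privacy term involves only the intrinsic dimension. Their method needs an ambient projection. It therefore excludes symmetric positive definite (SPD) matrices under the affine-invariant metric, the usual geometry for EEG covariances, and they list this as their first limitation. That space, like hyperbolic space, is a *Hadamard manifold*: it is complete, simply connected and nonpositively curved.

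On such a manifold, perturbing gradients in tangent spaces keeps privacy independent of the geometry. The difficulty is accuracy. Geodesics can diverge exponentially, and the known error bounds deteriorate with the curvature and with the size of the domain. We ask, for each manifold separately, what the smallest achievable error is and which quantity takes the place of the dimension.

### 1.2 Related work

Let the manifold have dimension $d_{\mathcal M}$ and sectional curvature at least $-\kappa$. Han et al. (2024) analyse private Riemannian stochastic gradient descent (DP-RSGD) on a domain of radius $r$. Their convex and strongly convex bounds are the Euclidean ones with $d_{\mathcal M}$ replaced by $d_{\mathcal M}(1+\sqrt\kappa\,r)$. Huang et al. (2024) use this solver in a federated protocol.

For releasing a single point, Reimherr et al. (2021) and Jiang et al. (2023) introduce Riemannian Laplace and Gaussian mechanisms. The exponential-wrapped mechanism (Jiang et al., 2026a,b) is private on every Hadamard manifold, but its error depends on the distance from the input to a public footpoint. Chang et al. (2026) use diffusions. Under negative curvature their privacy bound for the heat kernel has a floor that more noise does not lower, and their Langevin variant pulls the output towards a public anchor.

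The mere existence of a release with bounded error that varies slowly in total variation is known in coarse geometry as Property A. It was recently proved for proper cocompact Hadamard spaces (arXiv:2612.22848). Our concern is Gaussian privacy and the sharp error.

Several of our tools are borrowed.

- Exponential weights on a tree of nets come from algorithmic chaining (Cesa-Bianchi et al., 2017). Paris (2021) predicts with barycentres of exponential weights, using full loss functions and a curvature condition.
- The equation $r^2=\sigma^2H(r)$ is classical in statistics (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023).
- The logarithm at a barycentre is a known average embedding (Gromov, 2003). Choosing Gaussian observations from a current posterior resembles stochastic localisation (Eldan, 2013).
- Our restarts follow Hazan and Kale (2014), with the selection rule of Nemirovski and Yudin (see Hsu and Sabato, 2016).
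- Volume growth yields oracle lower bounds in Hamilton and Moitra (2021) and Criscitiello and Boumal (2023). Our lower bounds combine packings (Bun and Steinke, 2016), sparsely active clients (Bassily and Smith, 2015) and the product form of transcripts (Bar-Yossef et al., 2004; Duchi and Rogers, 2019).

### 1.3 Contributions

- **The minimax rate on every Hadamard manifold.** We determine, up to universal constants, the optimal error for convex and strongly convex losses under Gaussian differential privacy (Theorem 7). To our knowledge this is the first characterisation valid manifold by manifold. With many clients, the lower bounds also hold under $(\varepsilon,\delta)$-privacy.
- **An algorithm that needs no curvature bound.** The server keeps weights on a tree of nets and queries gradients at their barycentre. It never takes a step along a noisy tangent vector, which is where curvature enters earlier analyses (Theorem 6).
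- **An optimal Gaussian mechanism on unbounded spaces.** Its error does not depend on where the input lies. One formula covers Hadamard manifolds, their convex subsets, spheres, Grassmannians and their products (Theorem 8).
- **Sharp rates for the affine-invariant metric.** We compute the rates on all symmetric Hadamard manifolds (Corollary 9) and attain them in polynomial time on SPD matrices (Proposition 10).

Table 1 compares the resulting bounds with the previous ones.

**Table 1.** The quantity that replaces the dimension in the excess risk on a ball of radius $r$, up to constants.

| Geometry | Han et al. (2024), upper bound | This paper, upper and lower bound |
|---|---|---|
| Any Hadamard manifold | $d_{\mathcal M}(1+\sqrt\kappa\,r)$ | $H(r)$ |
| Hyperbolic space | $d_{\mathcal M}(1+\sqrt\kappa\,r)$ | $d_{\mathcal M}(1+\sqrt\kappa\,r)$ |
| SPD, affine-invariant | $p^2+p^2r$ | $p^2+p^{3/2}r$ |
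| 2-bi-Lipschitz to Euclidean space | arbitrarily large | $d_{\mathcal M}$ |

Section 2 gives the background and Section 3 the algorithm. Sections 4 and 5 treat privacy and accuracy, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Background

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a Hadamard manifold of dimension $d_{\mathcal M}\ge1$, with distance $d$ and closed balls $B(c,r)$. The maps $\mathrm{Exp}_x$ and $\mathrm{Log}_x$ are global diffeomorphisms. We use four standard facts (Bridson and Haefliger, 1999; Sturm, 2003).

- **(P1)** $\|\mathrm{Log}_xy-\mathrm{Log}_xy'\|\le d(y,y')$.
- **(P2)** For $t\in[0,1]$, the map $y\mapsto \mathrm{Exp}_x(t\,\mathrm{Log}_xy)$ is $t$-Lipschitz.
- **(P3)** Balls are convex. The nearest-point projection $\Pi_K$ onto a closed convex set $K$ is 1-Lipschitz.
- **(P4)** The function $\frac12d(\cdot,y)^2$ is 1-strongly convex, with gradient $-\mathrm{Log}_xy$ at $x$. The barycentre $\bar x$ of points $y_\ell$ with weights $\omega_\ell$ minimises $\sum_\ell\omega_\ell d(\cdot,y_\ell)^2$. It lies in every closed convex set containing the points, and $\sum_\ell\omega_\ell\,\mathrm{Log}_{\bar x}y_\ell=0$.

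We write $\mathcal S_p^{++}$, $p\ge2$, for the SPD matrices with the metric $\mathrm{tr}(\Sigma^{-1}\xi\Sigma^{-1}\xi')$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.2 Federated Learning and Differential Privacy

Client $i$ holds records $z_{i,1},\dots,z_{i,m}\in\mathcal Z$. For a public loss $f$, the objective is
$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1m\sum_{\ell=1}^mf(x;z_{i,\ell}).$$

**Threat model.** A protocol is a finite sequence of messages, in which the earlier messages determine who speaks next. The law of a server message depends on the earlier messages only. The law of a client message may also depend on that client's dataset. The server observes the whole transcript and computes the output from it. This covers local steps, partial participation and arbitrary local optimisers. It excludes secure aggregation and secret channels between clients.

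**Differential privacy.** Write $P\approx_\mu Q$ if, at every level, testing $P$ against $Q$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. Two databases are adjacent if they differ in one record. A protocol is *$\mu$-Gaussian differentially private* ($\mu$-GDP) if its transcript laws on adjacent databases satisfy $P\approx_\mu Q$. It is $(\varepsilon,\delta)$-DP if they satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$.

**Proposition 1 (Dong et al., 2022).**

1. $\mathcal N(a,s^2I)\approx_{\|a-a'\|/s}\mathcal N(a',s^2I)$.
2. The relation $\approx_\mu$ is preserved by post-processing. An adaptive composition of releases with parameters $\mu_t$ has parameter $(\sum_t\mu_t^2)^{1/2}$.
3. A $\mu$-GDP protocol has parameter $\ell\mu$ on databases that differ in $\ell$ records.
4. If $P\approx_\mu Q$, then $(P,Q)$ is a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$. In particular $\mathrm{KL}(P\|Q)\le\mu^2/2$ and $\chi^2(P\|Q)\le e^{\mu^2}-1$.

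## 3 Barycentric Private Federated Learning on Hadamard Manifolds

### 3.1 Structural properties

Throughout, $X$ denotes a geodesic metric space with more than one point whose closed balls are compact. The main case is $X=\mathcal M$.

**Definition 2 (Doubling profile and critical radius).** Let $N(r)\in\mathbb N\cup\{\infty\}$ be the least number such that every ball of radius $r$ in $X$ is covered by $N(r)$ balls of radius $r/2$. Set
$$H(r)=\log N(r),\qquad \rho(\sigma)=\sup\{r>0:\ r^2\le\sigma^2H(r)\}.$$

**Lemma 3 (Regularity of the profile).** Let $k\ge1$ be real.

(a) For every integer $j\ge1$, each ball of radius $(j+1)r/2$ is covered by $N(r)^j$ balls of radius $r/2$. Hence $H(kr)\le2kH(r)$.

(b) We have $\rho(k\sigma)\le2k^2\rho(\sigma)$ and $\rho(\sigma)\ge\min\{\sigma/2,\operatorname{diam}X\}$. Every $r<\rho(\sigma)$ satisfies $r^2\le2\sigma^2H(r)$. Moreover, $\rho(\sigma)<\infty$ if and only if $H$ is finite somewhere.

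(c) If $X=\mathcal M$, then $H$ is nondecreasing and $H\ge d_{\mathcal M}\log2$.

*Proof.* (a) In a geodesic space, $B(x,(j+2)r/2)$ lies within $r/2$ of $B(x,(j+1)r/2)$. A cover of the smaller ball at radius $r/2$ thus gives a cover of the larger one at radius $r$. Refining it multiplies its size by $N(r)$. For the second claim take $j=\lceil2k\rceil-1$.

(b) If $r^2\le k^2\sigma^2H(r)$, then $r'=r/(2k^2)$ satisfies $H(r)\le4k^2H(r')$, so $r'^2\le\sigma^2H(r')$. If $r<\operatorname{diam}X$, some ball of radius $r$ contains a geodesic segment longer than $r$, so $H(r)\ge\log2$. If $r\le r_1$ and $r_1^2\le\sigma^2H(r_1)$, then (a) gives $r^2\le rr_1\le2\sigma^2H(r)$. The last claim follows from the linear growth in (a).

(c) By (P2), contracting a cover of $B(x,r)$ towards $x$ gives a cover of $B(x,tr)$ at radius $tr/2$. By (P1), $\mathrm{Log}_x$ turns a cover of $B(x,r)$ into a cover of a Euclidean ball by balls of half its radius. This needs at least $2^{d_{\mathcal M}}$ balls. ∎

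The profile is explicit on symmetric spaces. For a tangent vector $v$, let $a_i(v)\ge0$ be the square roots of the eigenvalues of the Jacobi operator $u\mapsto-R(u,v)v$. The number $h=\max_{\|v\|=1}\sum_ia_i(v)$ is the *volume entropy*.

**Proposition 4 (Examples).**

(a) If $\mathcal M$ is a symmetric space, then
$$\max\{d_{\mathcal M}\log2,\ hr/2\}\le H(r)\le d_{\mathcal M}\log5+hr.$$
On hyperbolic space of curvature $-\kappa$, $h=(d_{\mathcal M}-1)\sqrt\kappa$. On $\mathcal S_p^{++}$, $h=\sqrt{p(p^2-1)/12}$.

(b) If $\mathrm{Ric}\ge-(d_{\mathcal M}-1)\kappa$, then $H(r)\le d_{\mathcal M}\log9+2(d_{\mathcal M}-1)\sqrt\kappa\,r$.

The proof is in Appendix A.

### 3.2 Privatised local gradients

**Assumption 1 (Convexity).** For some $\lambda\ge0$, each $f(\cdot;z)$ is locally Lipschitz and has a Borel field of subgradients satisfying
$$f(y;z)\ge f(x;z)+\langle\operatorname{grad}f(x;z),\mathrm{Log}_xy\rangle+\tfrac\lambda2d(x,y)^2\qquad\text{for all }x,y.$$

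**Assumption 2 (Sensitivity).** $\|\operatorname{grad}f(x;z)-\operatorname{grad}f(x;z')\|\le2G$ for all $x,z,z'$.

Assumption 2 holds for $G$-Lipschitz losses. By (P1), it also holds for the Fréchet loss $\frac\lambda2d(x,z)^2$ with records in a ball of radius $G/\lambda$.

Fix a public $z_0\in\mathcal Z$. On a ball $K$, the number $\Lambda=2G+\sup_K\|\operatorname{grad}f(\cdot;z_0)\|$ is a finite, data-independent bound on all gradients. It affects only the running time.

In a *query at $x$ with noise $s$*, each client sends $\operatorname{grad}f_i(x)$ plus independent $\mathcal N(0,ns^2I)$ noise in $T_x\mathcal M$. The server averages the replies and obtains
$$\tilde g=\operatorname{grad}F(x)+s\xi,\qquad \xi\sim\mathcal N(0,I).$$

### 3.3 Server-side aggregation

**A tree of nets.** Let $K=B(c,r)$ with $H(r)<\infty$, and put $r_j=2^{-j}r$. We build a tree of depth $J$ whose nodes $a$ carry points $y_a\in K$. The root carries $c$. A node $a$ at level $j<J$ has at most $N(r)$ children. Their points lie in $K\cap B(y_a,r_j)$, and the balls of radius $r_{j+1}$ around them cover this set.

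Such children exist. Cover $B(y_a,r_j)$ by $N(r_j)\le N(r)$ balls, and project their centres onto the convex set $K\cap B(y_a,r_j)$. By (P3), the new balls still cover it.

Here and below, each choice of a net or a map is made from a compact set with closed graph in the public state, and we fix a Borel selection.

**Weights and barycentre.** Each internal node $a$ holds a probability vector $w^a$ on its children. Descending at random from any node $b$ defines a distribution $\omega^b$ on the leaves below it. The server queries the barycentre $x$ of $\omega^{\mathrm{root}}$ and assigns to each node the vector
$$v^b=\sum_{\text{leaves }\ell}\omega^b(\ell)\,\mathrm{Log}_xy_\ell. \tag{1}$$
By (P4), $v^{\mathrm{root}}=0$.

### 3.4 Algorithm

> **Algorithm 1 (barycentric chaining).**
>
> **Input:** a ball $K=B(c,r)$ and a noise level $\nu>0$.
>
> Set $T=\lceil\Lambda^2/\nu^2\rceil$, $s=\nu\sqrt T$ and $\eta_j=\sqrt{H(r)/T}\,/(4sr_j)$. Build the tree with a depth $J\ge1$ such that $2^J\ge2\Lambda/\nu$. Start from uniform weights.
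>
> **For** $t=1,\dots,T$:
> 1. Compute the barycentre $x_t$ and the vectors $v_t^b$ of (1).
> 2. Query at $x_t$ with noise $s$, obtaining $\tilde g_t$.
> 3. For each node $a$ at level $j<J$ and each child $b$, set $w_{t+1}^a(b)\propto w_t^a(b)\exp(-\eta_j\langle\tilde g_t,v_t^b\rangle)$.
>
> **Return** a uniformly random point $\hat x$ among $x_1,\dots,x_T$.

## 4 Privacy Analysis

Define
$$\nu_\star=\frac{2G}{\mu m\sqrt n}.$$

**Theorem 5 (Record-level guarantee).** Run Algorithm 1 several times, on adaptively chosen balls, with prescribed noise levels $\nu_1,\nu_2,\dots$ satisfying $\sum_k\nu_k^{-2}\le\nu_\star^{-2}$. Then the transcript is $\mu$-GDP.

*Proof.* Fix adjacent databases that differ at client $i$. Given the earlier messages, the query point is fixed, and only the reply of client $i$ changes its law. Its mean moves by at most $2G/m$, and its noise has standard deviation $s\sqrt n$. By Proposition 1, a run at level $\nu$ has parameter $2G\sqrt T/(ms\sqrt n)=\mu\nu_\star/\nu$. Composing the runs gives the claim. ∎

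## 5 Convergence Analysis

### 5.1 Main results

**Theorem 6 (Accuracy of Algorithm 1).** Under Assumptions 1 and 2,
$$\mathbb E F(\hat x)-\min_KF\le17\,r\nu\sqrt{H(r)}.$$

To state optimality, we define two minimax errors. In each we take the supremum over losses satisfying Assumptions 1 and 2, then the infimum over $\mu$-GDP protocols, then the supremum over databases.

- $\mathsf E_{\mathrm{cvx}}(r)$ refers to $\lambda=0$ and the error $\mathbb EF(\hat x)-\min_KF$, with $\hat x\in K$. The outer supremum also ranges over public balls $K$ of radius $r$.
- $\mathsf E_{\mathrm{sc}}(\lambda)$ refers to $\lambda>0$ and the error $(\mathbb E\,d(\hat x,x^\star)^2)^{1/2}$, where $x^\star$ minimises $F$ on $\mathcal M$.

**Theorem 7 (Minimax rates).** For every Hadamard manifold, all $n,m\ge1$, all $G,r,\lambda>0$ and all $\mu\in(0,1]$,
$$\mathsf E_{\mathrm{cvx}}(r)\asymp Gr\min\Big\{1,\frac{\sqrt{H(r)}}{\mu m\sqrt n}\Big\}, \tag{2}$$
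$$\mathsf E_{\mathrm{sc}}(\lambda)\asymp\min\Big\{\frac G\lambda,\ \rho(\sigma)\Big\},\qquad\sigma=\frac{2G}{\lambda\mu m\sqrt n}. \tag{3}$$
The lower bound (2) holds already for $G$-Lipschitz losses, and (3) for Fréchet means.

There is also a universal $c_0>0$ such that the lower bounds hold for $(\varepsilon,\delta)$-DP protocols with $\varepsilon\le1$ and $\delta\le c_0\varepsilon/n$, with $\mu$ replaced by $\varepsilon$. This requires $n\varepsilon^2\ge H(r)$ for (2) and $n\varepsilon^2\ge H(G/\lambda)$ for (3).

We turn to the release of a single point. A *Gaussian mechanism at scale $\sigma$* on $X$ is a Markov kernel $y\mapsto Q_y$ from $X$ to $X$ with
$$Q_y\approx_{d(y,y')/\sigma}Q_{y'}\qquad\text{for all }y,y'\in X.$$
Applied to a statistic of sensitivity $\Delta$, it is $(\Delta/\sigma)$-GDP. Let $\mathsf E_{\mathrm{rel}}(\sigma)$ be the infimum over these kernels of $\sup_y(\mathbb E_{Y\sim Q_y}d(Y,y)^2)^{1/2}$.

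The space $X$ has *average distortion at most $\alpha$*, where $\alpha\ge1$, if the following holds (Rabinovich, 2008; Naor, 2014). For independent $Z,Z'$ with any common finitely supported law, some 1-Lipschitz map $\psi$ from $X$ to a Euclidean space satisfies
$$\mathbb E\,d(Z,Z')^2\le\alpha^2\,\mathbb E\|\psi(Z)-\psi(Z')\|^2. \tag{4}$$

- Closed convex subsets of Hadamard manifolds have $\alpha=\sqrt2$. Take $\psi=\mathrm{Log}_{\bar x}$ at the barycentre. Then $\mathbb E\|\psi(Z)-\psi(Z')\|^2=2\mathbb E\,d(Z,\bar x)^2\ge\frac12\mathbb E\,d(Z,Z')^2$.
- For a connected compact submanifold, take $\psi$ to be the inclusion. Then $\alpha$ is at most the largest ratio of geodesic to ambient distance, which is $\pi/2$ on spheres and Grassmannians.
- A product inherits the largest $\alpha$ of its factors.

**Theorem 8 (Optimal Gaussian mechanism).** If $X$ has average distortion at most $\alpha$, then for every $\sigma>0$,
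$$\rho(\sigma)/64\le\mathsf E_{\mathrm{rel}}(\sigma)\le C_\alpha\,\rho(\sigma),$$
where $C_\alpha$ depends on $\alpha$ only. In particular, $\mathsf E_{\mathrm{rel}}(\sigma)\asymp\rho(\sigma)$ on every Hadamard manifold. There, a Gaussian mechanism with bounded error exists if and only if $H$ is finite.

Some hypothesis on $X$ is needed. On $(\mathbb R^k,\ell_1)$ we have $\rho(\sigma)\asymp\sigma\sqrt k$, while testing each coordinate of the cube $\{0,\sigma\}^k$ forces an error of order $\sigma k$.

Proposition 4(a) makes these results explicit.

**Corollary 9 (Symmetric spaces).** On a symmetric Hadamard manifold, Theorems 7 and 8 hold with
$$H(r)\asymp d_{\mathcal M}+hr,\qquad\rho(\sigma)\asymp\sigma\sqrt{d_{\mathcal M}}+\sigma^2h.$$
On $\mathcal S_p^{++}$ this reads $H(r)\asymp p^2+p^{3/2}r$ and $\rho(\sigma)\asymp\sigma p+\sigma^2p^{3/2}$.

The tree in Algorithm 1 is exponentially large. On SPD matrices, DP-RSGD with small steps can replace it.

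**Proposition 10 (Polynomial time on SPD matrices).** Let $K=B(c,r)\subset\mathcal S_p^{++}$ and $\nu>0$. Choose
$$T\ge\max\{\Lambda^2/\nu^2,\ 9pr^2(1+r)^2\},\qquad D=d_{\mathcal M}+2hr,\qquad \eta=\frac r{\nu T\sqrt{2D}}.$$
Starting from $x_1=c$, query with noise $s=\nu\sqrt T$ and set $x_{t+1}=\Pi_K(\mathrm{Exp}_{x_t}(-\eta\tilde g_t))$. A uniformly random point $\hat x$ among $x_1,\dots,x_T$ satisfies
$$\mathbb EF(\hat x)-\min_KF\le7\,r\nu\sqrt{H(r)}.$$
This routine has the same privacy cost as Algorithm 1, and it attains the upper bounds of Theorems 7 and 8 on $\mathcal S_p^{++}$.

**Interpretation.**

(i) *Two regimes.* On a symmetric space, the error is Euclidean while $\sigma\lesssim\sqrt{d_{\mathcal M}}/h$ and quadratic in $\sigma$ beyond. The radius of the domain does not enter $\rho$.

(ii) *Covariance matrices.* On $\mathcal S_p^{++}$, the rate (2) is Euclidean for $r\lesssim\sqrt p$. The ball $B(I,\sqrt p)$ contains every matrix with spectrum in $[1/e,e]$. For $r\ge\sqrt p$, the excess risk improves on the bound of Han et al. (2024) by a factor $p^{1/4}$.

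(iii) *Curvature bounds do not determine the cost.* If two Hadamard metrics are $L$-bi-Lipschitz equivalent, Lemma 3(a,c) gives $H'\le2L^2H$. Their minimax rates therefore agree up to constants depending on $L$, although their convex functions differ. For example, consider the metric $dt^2+\phi(t)^2g_{\mathrm{sphere}}$ with $\phi$ convex, $\phi(t)=t$ near $0$, $\phi'\le2$ and $\phi''/\phi$ unbounded. It is a Hadamard metric with unbounded curvature. It is also 2-bi-Lipschitz to the flat metric, so it has the Euclidean rates.

### 5.2 Outline of the proofs

**Step 1: one ball.** Convexity bounds $F(x_t)-F(y)$ by $-\langle\operatorname{grad}F(x_t),\mathrm{Log}_{x_t}y\rangle$. Because $v_t^{\mathrm{root}}=0$, this is the regret of the weights against $y$ under a linear loss. By (P1), the noise in that loss varies by at most its Euclidean amount between nearby leaves. Chaining then gives Theorem 6.

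**Step 2: all scales.** Halving the radius $r$ of a ball that contains the target costs of order $H(r)/r^2$ in squared privacy budget. Since $H$ grows at most linearly, these costs are summable over large dyadic radii. The total is dominated by the last scale, however far away the search began.

**Step 3: lower bounds.** We hide one of exponentially many well-separated points in a small fraction of the records. The likelihood of a transcript factors over the clients, so the information it carries is a sum of $n$ terms. Privacy bounds each of them.

## 6 Conclusion

Under Gaussian differential privacy, the doubling profile plays on Hadamard manifolds the role that the dimension plays in Euclidean space. It gives the minimax error of convex federated learning, of Fréchet means and of point release. For the affine-invariant metric the rates are explicit and attained in polynomial time.

The results have three limitations. With few clients, our lower bounds do not cover $(\varepsilon,\delta)$-DP, which is a weaker requirement and may allow smaller errors. On a general manifold the server's computation is exponential, and we have optimised neither the constants nor the number of rounds. Finally, on an inhomogeneous manifold, (2) describes the worst ball of a given radius. Rates for a prescribed convex set and the optimal number of rounds are natural next questions.

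## A Proof of Proposition 4

(a) On a symmetric space, the Jacobian of the exponential map at $v$ is $\mathcal J(v)=\prod_i\sinh a_i(v)/a_i(v)$ (Helgason, 1978). Every ball of radius $t$ has volume $V(t)=\int_{\|v\|\le t}\mathcal J$. The function $\log(\sinh a/a)$ is 1-Lipschitz and the $a_i$ are homogeneous of degree one. Hence
$$V(kt)\le k^{d_{\mathcal M}}e^{(k-1)ht}\,V(t)\qquad(k\ge1). \tag{5}$$

Take a maximal subset of $B(x,r)$ with pairwise distances above $r/2$. The balls of radius $r/2$ around it cover $B(x,r)$. Those of radius $r/4$ are disjoint and lie in $B(x,5r/4)$. So $N(r)\le V(5r/4)/V(r/4)$, and (5) gives the upper bound.

For the lower bound, use $\sinh a/a\ge e^a/(1+2a)$. Together with the continuity of $\sum_ia_i$, it gives $\liminf_{t\to\infty}t^{-1}\log V(t)\ge h$. Lemma 3(a) gives $V((j+1)r/2)\le N(r)^jV(r/2)$. Letting $j\to\infty$ yields $H(r)\ge hr/2$. The other term is Lemma 3(c).

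On hyperbolic space, $d_{\mathcal M}-1$ of the $a_i(v)$ equal $\sqrt\kappa\|v\|$ and one vanishes. At $I\in\mathcal S_p^{++}$, the Jacobi operator is $(\frac12\mathrm{ad}_v)^2$, where $\mathrm{ad}_vu=vu-uv$. If $v$ has eigenvalues $\tau_1\ge\dots\ge\tau_p$, then
$$\sum_ia_i(v)=\frac12\sum_{i<j}(\tau_i-\tau_j)=\frac12\sum_i(p+1-2i)\tau_i.$$
Cauchy–Schwarz, which is tight here, gives the stated $h$.

(b) Use the same packing, and let $B(z,r/4)$ be its ball of least volume. Since $B(x,5r/4)\subset B(z,9r/4)$, the Bishop–Gromov inequality bounds the size of the packing by $V(9r/4)/V(r/4)$, computed in constant curvature $-\kappa$. Apply (5). ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 6

Write $g_t=\operatorname{grad}F(x_t)$ and $H=H(r)$. By (P4), $x_t\in K$, so $\|g_t\|\le\Lambda\le s$.

**Step 1: one node.** Let $a$ be a node at level $j<J$. Every leaf below $a$ is within $\sum_{i\ge j}r_i\le2r_j$ of $y_a$. By (P1) and (1), for every child $b$ the vector $u_t^b=v_t^b-v_t^a$ has norm at most $4r_j$. Also $\sum_bw_t^a(b)u_t^b=0$.

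The update is unchanged if $v_t^b$ is replaced by $u_t^b$. Its normalising constant is then
$$W_t=\sum_bw_t^a(b)\,e^{-\eta_j\langle\tilde g_t,u_t^b\rangle}.$$
Since $w_1^a(b)\ge e^{-H}$ and $w_{T+1}^a(b)\le1$, every child $b$ satisfies
$$-\eta_j\sum_t\langle\tilde g_t,u_t^b\rangle\le H+\sum_t\log W_t. \tag{6}$$

The vectors $g_t$ and $u_t^b$ are determined before the noise of round $t$ is drawn. Integrate that noise, then apply Hoeffding's lemma to the centred variable $b\mapsto\langle g_t,u_t^b\rangle$. This gives
$$\mathbb E[W_t\mid\text{past}]\le e^{8\eta_j^2s^2r_j^2}\,e^{8\eta_j^2\Lambda^2r_j^2}\le e^{16\eta_j^2s^2r_j^2}.$$
Taking expectations in (6) and using Jensen's inequality,
$$\mathbb E\sum_t\langle g_t,v_t^a-v_t^b\rangle\le\frac H{\eta_j}+16\eta_jTs^2r_j^2=8r_js\sqrt{TH}. \tag{7}$$

**Step 2: one branch.** Let $y$ minimise $F$ on $K$. By construction there is a branch $a_0,\dots,a_J$ with $d(y,y_{a_j})\le r_j$ for all $j$. It does not depend on the noise. Sum (7) along this branch. Since $v_t^{a_0}=0$ and $v_t^{a_J}=\mathrm{Log}_{x_t}y_{a_J}$,
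$$-\,\mathbb E\sum_t\langle g_t,\mathrm{Log}_{x_t}y_{a_J}\rangle\le16\,rs\sqrt{TH}.$$

**Step 3: convexity.** By Assumption 1 and (P1),
$$F(x_t)-F(y)\le-\langle g_t,\mathrm{Log}_{x_t}y_{a_J}\rangle+\Lambda r_J.$$
Averaging over $t$ gives the bound $16r\nu\sqrt H+r\nu/2$. Since $H\ge\log2$, this is at most $17r\nu\sqrt H$. ∎

### B.2 Removing the initial radius

Let $x^\star\in X$ be unknown and let $A,k\ge1$. A *halving routine* takes a public ball $B(c,r)$ and returns a point of that ball. It must satisfy two conditions.

- Its cost is at most $A\,H(r/k)/r^2$. Costs add over calls, and in the applications they are rescaled squared privacy parameters.
- If $x^\star\in B(c,r)$, its output is within $r/6$ of $x^\star$ with probability at least $31/32$.

**Lemma 11 (Restarts).** Suppose a halving routine exists and $\rho(\sigma)<\infty$. Set
$$R_0=2k\,\rho(\sqrt{12A}\,\sigma)\le48Ak\,\rho(\sigma).$$
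For all $x_0\in X$ and $\bar R\ge0$, there is a procedure of total cost at most $\sigma^{-2}$ whose output $\hat x$ lies within $2\max\{R_0,2\bar R\}$ of $x_0$. If $d(x_0,x^\star)\le\bar R$, then $\mathbb E\,d(\hat x,x^\star)^2\le3R_0^2$.

*Proof.* The bound on $R_0$ is Lemma 3(b). Let $R_j=2^jR_0$, and let $L\ge0$ be minimal with $R_L\ge\bar R$. Start from the centre $x_0$ and run stages $j=L,\dots,0$.

At stage $j$, call the routine $2j+1$ times independently on the ball of radius $R_j$ around the current centre. For each output, find the smallest ball centred there that contains $j+1$ of the outputs. The output with the smallest such ball becomes the new centre. Return the last centre. The centre moves by at most $2R_L$ in total.

*Cost.* By Lemma 3(a), the total cost is at most
$$\sum_{j\ge0}(2j+1)\,A\,\frac{2\cdot2^jH(R_0/k)}{4^jR_0^2}=\frac{12A\,H(R_0/k)}{R_0^2}.$$
This is at most $\sigma^{-2}$, because $R_0/k>\rho(\sqrt{12A}\,\sigma)$.

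*Error.* Suppose the ball of stage $j$ contains $x^\star$. Call an output good if it is within $R_j/6$ of $x^\star$, and say that the stage fails if at most $j$ outputs are good. This has probability at most $\binom{2j+1}{j+1}32^{-(j+1)}\le8^{-(j+1)}$.

If the stage does not fail, the selected ball has radius at most $R_j/3$ and contains a good output. The new centre is then within $R_j/2$ of $x^\star$, so the next ball contains $x^\star$. If the first failure occurs at stage $j$, the final error is at most $3R_j$. Hence
$$\mathbb E\,d(\hat x,x^\star)^2\le\frac{R_0^2}4+\sum_{j\ge0}9\cdot4^jR_0^2\,8^{-(j+1)}\le3R_0^2.\qquad∎$$

### B.3 Upper bounds in Theorem 7

Integrating Assumption 2 along geodesics shows that $F-f(\cdot;z_0)$ is $2G$-Lipschitz.

For (2), the minimiser of $f(\cdot;z_0)$ on $K$ therefore has excess risk at most $4Gr$, and it uses no data. If $H(r)<\infty$, Theorems 5 and 6 with $\nu=\nu_\star$ give the other term.

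For (3), let $x_0$ minimise $f(\cdot;z_0)$ on $\mathcal M$. Adding the quadratic growth inequalities of $F$ and $f(\cdot;z_0)$ gives $\lambda d(x_0,x^\star)^2\le2G\,d(x_0,x^\star)$. So $d(x_0,x^\star)\le2G/\lambda$.

Now let $\rho(\sigma)<\infty$, so that $H$ is finite everywhere by Lemma 3. Put $A_1=40000$. On $B(c,r)$, run Algorithm 1 with $\nu=\lambda r/(A_1\sqrt{H(r)})$, and assign it the cost $\lambda^2/\nu^2$. If $x^\star\in B(c,r)$, Theorem 6 and strong convexity give $\mathbb E\,d(\hat x,x^\star)^2\le34r^2/A_1$. By Markov's inequality, this is a halving routine with $A=A_1^2$ and $k=1$.

Apply Lemma 11 with $\sigma=\nu_\star/\lambda$ and $\bar R=2G/\lambda$. The error is $\lesssim\rho(\sigma)$. The cost bound says $\sum\nu^{-2}\le\nu_\star^{-2}$, so the protocol is $\mu$-GDP by Theorem 5. ∎

### B.4 Upper bound in Theorem 8

Assume $\rho(\sigma)<\infty$. The target is now the input $y$. A procedure has cost $\gamma$ if its laws on inputs $y,y'$ are related by $\approx_{\sqrt\gamma\,d(y,y')}$ for all $y,y'\in X$. Costs add by Proposition 1.

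**Step 1: a halving routine.** Let $k=\lceil408\alpha\rceil$. By Lemma 3(a), $B(c,r)$ is covered by at most $N(r/k)^{2k}$ balls of radius $r/(2k)$. It therefore contains an $(r/k)$-net $S$ with $\log|S|\le2kH(r/k)$.

If $|S|=1$, return its point. Otherwise let $T=\lceil2k^2\log|S|\rceil$ and let $w_1$ be uniform on $S$. Round $t$ proceeds as follows.

1. Choose $\psi_t$ satisfying (4) for the law $w_t$, and choose $b_t\in S$ minimising $\sum_zw_t(z)d(z,b_t)^2$.
2. With $\Psi_t=(\psi_t,\,d(\cdot,b_t))$, release $O_t=\Psi_t(y)+r\xi_t$, where $\xi_t$ is standard Gaussian.
3. Set $w_{t+1}(z)\propto w_t(z)\exp\big(-\|O_t-\Psi_t(z)\|^2/(4r^2)\big)$.

Return $b_t$ for a uniformly random $t\le T$. Each $\Psi_t$ is $\sqrt2$-Lipschitz on $X$, so the cost is $2T/r^2\le12k^3H(r/k)/r^2$.

**Step 2: its accuracy.** Let $y\in B(c,r)$. Put $u_t(z)=\Psi_t(z)-\Psi_t(y)$ and $U_t=\sum_zw_t(z)\|u_t(z)\|^2$. The update multiplies $w_t(z)$ by $e^{-\ell_t(z)}/W_t$, where
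$$\ell_t(z)=\frac{\|u_t(z)\|^2-2r\langle\xi_t,u_t(z)\rangle}{4r^2},\qquad W_t=\sum_zw_t(z)e^{-\ell_t(z)}.$$
Given the past, $e^{-\ell_t(z)}$ has mean $\exp(-\|u_t(z)\|^2/(8r^2))$. We have $\|u_t(z)\|^2\le8r^2$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\mathbb E\log W_t\le-\mathbb EU_t/(16r^2)$.

Let $z^\star\in S$ be within $r/k$ of $y$, so that $\mathbb E\ell_t(z^\star)\le1/(2k^2)$. From $w_{T+1}(z^\star)\le1$ we get $-\sum_t\log W_t\le\log|S|+\sum_t\ell_t(z^\star)$. Therefore
$$\frac1T\sum_t\mathbb EU_t\le16r^2\Big(\frac{\log|S|}T+\frac1{2k^2}\Big)\le\frac{16r^2}{k^2}.$$

For independent $Z,Z'\sim w_t$, the choice of $b_t$ and (4) give
$$\mathbb E_Z\,d(Z,b_t)^2\le\mathbb E_{Z,Z'}d(Z,Z')^2\le2\alpha^2\,\mathbb E_Z\|\psi_t(Z)-\psi_t(y)\|^2\le2\alpha^2U_t.$$
The last coordinate of $\Psi_t$ gives $\mathbb E_Z(d(Z,b_t)-d(y,b_t))^2\le U_t$. By Minkowski's inequality, $d(y,b_t)\le3\alpha\sqrt{U_t}$.

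The mean squared error is thus at most $144\alpha^2r^2/k^2$. By Markov's inequality, the error exceeds $r/6$ with probability at most $1/32$.

**Step 3: unbounded inputs.** Fix $o\in X$ and release $\hat R=d(o,y)+\sqrt2\sigma\xi$, at cost $1/(2\sigma^2)$. Then apply Lemma 11 with $x_0=o$, $\bar R=2|\hat R|$ and scale $\sqrt2\sigma$. The total cost is at most $\sigma^{-2}$, so this is a Gaussian mechanism at scale $\sigma$.

If $d(o,y)\le\bar R$, the conditional mean squared error is at most $3R_0^2$. Otherwise $\bar R<d(o,y)<3\sigma|\xi|$, and the error is at most $15\sigma|\xi|+2R_0$. The error never exceeds $\operatorname{diam}X$. The root mean squared error is therefore $\lesssim R_0+\min\{\sigma,\operatorname{diam}X\}$, which is at most $C_\alpha\rho(\sigma)$ by Lemma 3(b). ∎

### B.5 Proof of Proposition 10

Let $y$ minimise $F$ on $K$ and put $\varphi=\frac12d(\cdot,y)^2$. Let $\vartheta(a)=a\coth a$. This function is even, 1-Lipschitz and at most $1+|a|$.

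Move a point $x\in K$ to $I$ by an isometry, and let $v=\mathrm{Log}_xy$. The Jacobi equation has constant coefficients, so $\operatorname{Hess}\varphi(x)=\vartheta(\frac12\mathrm{ad}_v)$ on symmetric matrices. This operator is positive. Its norm is at most $1+\|v\|$, and its trace is at most $d_{\mathcal M}+h\|v\|\le D$.

Now follow the geodesic $\mathrm{Exp}_x(tu)$ for $t\in[0,1]$. Parallel transport along it is induced by isometries, so the same formula holds in a parallel frame, with a vector $v(t)$. Since $v'=-\operatorname{Hess}\varphi\,[u]$, we have $\|v'\|\le(1+2r+\|u\|)\|u\|$.

A 1-Lipschitz function of symmetric operators is 1-Lipschitz in the Hilbert–Schmidt norm (Bhatia, 1997). Also $\|\frac12\mathrm{ad}_v\|_{\mathrm{HS}}\le\sqrt p\,\|v\|$. Taylor's formula then gives
$$\varphi(\mathrm{Exp}_xu)\le\varphi(x)-\langle v,u\rangle+\tfrac12\operatorname{Hess}\varphi(x)[u,u]+\tfrac{\sqrt p}6(1+2r+\|u\|)\|u\|^3.$$

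Take $x=x_t$ and $u=-\eta\tilde g_t$. Since $\Lambda\le s$, the quadratic term has mean at most $\eta^2Ds^2$. Moreover $(\mathbb E\|u\|^4)^{1/4}\le2r/\sqrt T\le1$. The projection does not increase $\varphi$. Using convexity and summing over $t$,
$$\mathbb EF(\hat x)-F(y)\le\frac{r^2}{2\eta T}+\eta Ds^2+\frac{8\sqrt p\,(1+r)r^3}{3\eta T^{3/2}}\le2r\nu\sqrt{2D}.$$
Proposition 4 gives $D\le6H(r)$, which proves the bound.

The proof of Theorem 5 applies unchanged, so this routine can replace Algorithm 1 in Appendix B.3. For point release, run it on the loss $\frac12d(\cdot,y)^2$ with $\Lambda=2r$. By (P1), its cost in the sense of Appendix B.4 is $\nu^{-2}$. As in Appendix B.3 it is a halving routine, and Step 3 of Appendix B.4 applies. ∎

## C Proofs of the lower bounds

### C.1 Point release

**Lemma 12 (Fano).** Let $M\ge2$, and suppose $\mathrm{KL}(P_v\|P_0)<\frac16\log M$ for $v=1,\dots,M$. Then every estimator of $v$ from a sample of $P_v$ has average error probability at least $1/4$.

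*Proof.* Let $\beta$ be the average success probability. By data processing, the binary divergence satisfies $\mathrm{kl}(\beta\|1/M)<\frac16\log M$. If $\beta\ge3/4$, it is at least $\mathrm{kl}(\frac34\|\frac1M)$. This exceeds $0.13$ for $M=2$, and exceeds $\frac34\log M-0.563$ for $M\ge3$. Both values are larger than $\frac16\log M$. ∎

**Lower bound in Theorem 8.** Let $r^2\le\sigma^2H(r)/4$. Choose a ball $B(c,r)$ that needs at least $e^{4r^2/\sigma^2}$ covering balls of radius $r/2$. A maximal subset $y_1,\dots,y_M$ with pairwise distances above $r/2$ then has $\log M\ge4r^2/\sigma^2$.

For any Gaussian mechanism, $\mathrm{KL}(Q_{y_v}\|Q_c)\le r^2/(2\sigma^2)\le\frac18\log M$. Apply Lemma 12 to the nearest-point estimator. For some $v$, the error is at least $r/4$ with probability at least $1/4$. Taking the supremum over $r$,
$$\mathsf E_{\mathrm{rel}}(\sigma)\ge\rho(\sigma/2)/8\ge\rho(\sigma)/64.\qquad∎$$

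### C.2 Finding a rare record

**Lemma 13.** There is a universal $c_0>0$ with the following property. Let $M\ge2$, $\mathcal Z=\{0,1,\dots,M\}$, $\mu\le1$ and
$$0<\theta\le c_0\min\Big\{1,\frac{\sqrt{\log M}}{\mu m\sqrt n}\Big\}.$$
Consider any $\mu$-GDP protocol with output $\hat v\in\{1,\dots,M\}$. There are $v\ge1$ and a database with records in $\{0,v\}$, at least $\theta nm$ of them equal to $v$, on which $\Pr(\hat v\ne v)\ge1/5$.

The same holds for $(\varepsilon,\delta)$-DP protocols with $\mu$ replaced by $\varepsilon\le1$, provided $\theta\le c_0/m$ and $\delta\le c_0\varepsilon/n$.

*Proof.* Suppose first that $\theta nm\le1$. Take two adjacent databases with a single nonzero record, equal to $1$ or to $2$. On one of them the error probability is at least $\Phi(-1/2)$ under GDP, where $\Phi$ is the normal distribution function. Under $(\varepsilon,\delta)$-DP it is at least $(1-\delta)/(1+e)$. Both exceed $1/5$. From now on let $\theta nm>1$.

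**Step 1: factorisation.** Fix $v$. An *inactive* client has only zero records. An *active* client has its first $\ell$ records equal to $v$ and the others zero.

Define a reference law on transcripts by replacing each client's message kernels by the averages of their active and inactive versions. Group the factors of the transcript density by sender. If client $i$ is active independently with probability $q_i$, the density is
$$\prod_i\big((1-q_i)\phi_i^0+q_i\phi_i^1\big),$$
where the functions $\phi_i^0,\phi_i^1$ do not depend on the $q_i$.

Let $P_v$ be the law with all $q_i=q$. Let $P_v^{i,a}$ be the same law with $q_i$ replaced by $a\in\{0,1\}$. Let $P_0$ be the law on the all-zero database, which does not depend on $v$. The product form gives
$$\mathrm{KL}(P_v\|P_0)=\sum_i\mathrm{KL}(P_v\|P_v^{i,0}). \tag{8}$$

**Step 2: choice of parameters.** If $\theta m>1/80$, take $q=1$ and $\ell=\lceil\theta m\rceil\le81\theta m$.

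Otherwise take $\ell=1$ and $q=40\theta m\le1/2$. Then $nq>40$. By the Chernoff bound, fewer than $\theta nm=nq/40$ clients are active with probability at most $e^{-5}$.

In both cases it suffices to show that the error probability under $P_v$, averaged over $v$, is at least $1/4$.

**Step 3: GDP protocols.** If $q=1$, Proposition 1 bounds each term of (8) by $\ell^2\mu^2/2$. If $q<1$, then $P_v=(1-q)P_v^{i,0}+qP_v^{i,1}$, and each term is at most
$$\chi^2(P_v\|P_v^{i,0})=q^2\chi^2(P_v^{i,1}\|P_v^{i,0})\le q^2(e^{\mu^2}-1)\le2q^2\mu^2.$$
Here we used the joint convexity of $\chi^2$ to average over the other clients. In both cases,
$$\mathrm{KL}(P_v\|P_0)\le3300\,n\theta^2m^2\mu^2\le3300\,c_0^2\log M.$$
For small $c_0$, Lemma 12 applies.

**Step 4: $(\varepsilon,\delta)$-DP protocols.** For small $c_0$ we have $\ell=1$ and $q\le1/14$. Define
$$Y_i=1-\frac{\phi_i^0}{(1-q)\phi_i^0+q\phi_i^1}\in[-1,1].$$
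For every set $I$ of clients, $\prod_{i\in I}(1-Y_i)$ is the density with respect to $P_v$ of the law in which those clients are inactive. It has mean one. So the $Y_i$ are centred and uncorrelated under $P_v$.

The laws $P_v^{i,0}$ and $P_v^{i,1}$ are $(\varepsilon,\delta)$-indistinguishable, with likelihood ratio $\phi_i^1/\phi_i^0$. For the event $E=\{\phi_i^1>e^{2\varepsilon}\phi_i^0\}$, this gives $P_v^{i,1}(E)\le e^{-\varepsilon}P_v^{i,1}(E)+\delta$. Hence $E$ has probability at most $2\delta/\varepsilon$ under both laws. The same holds with $0$ and $1$ exchanged.

Outside an event of $P_v$-probability at most $4\delta/\varepsilon$, we therefore have $|Y_i|\le q(e^{2\varepsilon}-1)\le7q\varepsilon\le1/2$. It follows that
$$\sum_i\mathbb EY_i^2\le49nq^2\varepsilon^2+4n\delta/\varepsilon\le c_1\log M,$$
where $c_1\to0$ as $c_0\to0$.

When all $|Y_i|\le1/2$,
$$\log\frac{dP_v}{dP_0}=-\sum_i\log(1-Y_i)\le\sum_iY_i+\sum_iY_i^2.$$
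Apply Chebyshev's inequality to the first sum and Markov's to the second. The log-likelihood ratio exceeds $\frac13\log M$ with $P_v$-probability at most $4c_0+36c_1/\log M+6c_1$, which is below $0.1$ for small $c_0$. Thus
$$P_v(\hat v=v)\le M^{1/3}P_0(\hat v=v)+0.1.$$
The average over $v$ is at most $2^{-2/3}+0.1<3/4$. ∎

### C.3 Lower bounds in Theorem 7

**Lemma 14 (Packing a sphere).** Let $r>0$ and let $H'\le H(r)$ be finite. There are $c\in\mathcal M$ and $M\ge2$ points $y_v$ at distance $r$ from $c$, with pairwise distances above $r/4$ and $\log M\ge H'/2$.

*Proof.* Choose $c$ such that $B(c,r)$ needs at least $e^{H'}$ covering balls of radius $r/2$. On its boundary sphere, extend a pair of antipodal points to a maximal set with pairwise distances above $r/4$. Mark the points at distances $r/4$ and $3r/4$ from $c$ on each segment $[c,y_v]$. By (P2), every point of $B(c,r)$ is within $r/4$ of one of these segments, hence within $r/2$ of a marked point. So $M^2\ge2M\ge e^{H'}$. ∎

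Below we take $H'=H(r)$ when this is finite, and $H'$ sufficiently large otherwise. We write $\mu$ for $\varepsilon$ in the $(\varepsilon,\delta)$ case.

**Convex losses.** Let $K=B(c,r)$, $f(x;0)=0$ and $f(x;v)=G\,d(x,y_v)$. These losses are convex and $G$-Lipschitz. Put
$$\theta=c_0\min\Big\{1,\frac{\sqrt{H'/2}}{\mu m\sqrt n}\Big\}.$$
Given a protocol, let $\hat v$ index the point $y_v$ nearest to its output $\hat x$. On the database of Lemma 13, $\min_KF=0$ and $F(\hat x)\ge\theta G\,d(\hat x,y_v)$. When $\hat v\ne v$, this distance is at least $r/8$. The expected excess risk is at least $\theta Gr/40$, which proves (2).

**Fréchet means.** Put $R=G/\lambda$, so that $\sigma=2R/(\mu m\sqrt n)$. Choose
$$r=\tfrac12\min\{c_0R,\ \rho(c_0\sigma/4)\},\qquad\theta=r/R.$$
By Lemma 3(b), $r\gtrsim\min\{R,\rho(\sigma)\}$ and $r^2\le c_0^2\sigma^2H'/8$. The second inequality says $\theta\le c_0\sqrt{H'/2}/(\mu m\sqrt n)$, so $\theta$ is admissible in Lemma 13.

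Take the points of Lemma 14 at this radius. Extend each segment $[c,y_v]$ to a point $\bar y_v$ at distance $R$ from $c$, and set $\bar y_0=c$. By (P1) and (P4), the losses $f(x;v)=\frac\lambda2d(x,\bar y_v)^2$ satisfy Assumptions 1 and 2.

Suppose a fraction $\theta'\ge\theta$ of the records equal $v$ and the others are zero. Then $x^\star$ is the point of $[c,\bar y_v]$ at distance $\theta'R\ge r$ from $c$. Its projection onto $B(c,r)$ is $y_v$.

Let $\hat v$ index the point $y_v$ nearest to $\Pi_{B(c,r)}(\hat x)$. By (P3), $\hat v\neq v$ implies $d(\hat x,x^\star)\ge r/8$. On the database of Lemma 13 this happens with probability at least $1/5$, which proves (3).

**Approximate privacy.** In both constructions, the assumed lower bound on $n\varepsilon^2$ and the monotonicity of $H$ give $H'\le n\varepsilon^2$. Hence $\theta\le c_0/m$, and the second part of Lemma 13 applies. ∎
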